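# The Longstaff–Schwartz algorithm for a fixed option: Sharp limits on the number of basis functions in Lévy–Meixner models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman and Yu [*Ann. Appl. Probab.* **14** (2004) 2090–2119] and Gerhold [*Ann. Appl. Probab.* **21** (2011) 589–608] studied a variant of the Longstaff–Schwartz algorithm. They found that, in the worst case and in mean square, $N$ paths support at most logarithmically many polynomial regressors. We ask how large the degree $K$ may be if the option is held fixed and its computed price is to converge in probability. We answer this for all five Lévy–Meixner systems, for any number of exercise dates and without truncation. The exact restriction is $K=o(N^2)$ for Brownian motion and the Gamma process, and $\log K=o(N)$ for the Meixner process. For the Poisson and Pascal processes there is none.

## 1. Introduction

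Regression Monte Carlo methods [9, 15] price a Bermudan option backward in time, replacing each conditional expectation by a projection onto finitely many basis functions. With a polynomial basis, the user has to choose the degree $K$ and the number $N$ of paths. Convergence for fixed $K$ is treated in [3, 15]. When both parameters grow, the known results fall into two groups.

The first group obtains polynomial relations between $K$ and $N$ from some form of boundedness. Stentoft [13] bounds the state space and requires $K^3/N\to0$. Egloff [4] and Zanger [17] work with bounded or truncated regression functions. Bayer, Redmann and Schoenmakers [2] use the exact Gram matrix, as we will. They assume bounded payoffs, cap the estimates, and obtain a sampling error of order $\sqrt{K/N}$. These bounds give nothing when $K\ge N$.

The second group leaves everything unbounded. Glasserman and Yu [7] showed that for Brownian motion the worst-case mean square error of the regression coefficients explodes once $K$ exceeds a multiple of $\log N$. Gerhold [6] carried this analysis over to the other four Lévy–Meixner systems of Schoutens and Teugels [11, 12], and reported the rate $\log N/\log\log N$.

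The worst payoff in these theorems is a polynomial that changes with $K$. A user has one contract, runs the algorithm once and reads off a price. For which $K$ does that price converge to the right value? As far as we know, this has not been determined for any of the five processes. We show that the answer is far from logarithmic. In the Meixner model the degree may be almost *exponential* in the number of paths. Brownian motion, the most favorable process in the worst-case comparison of [6], now shares the last place with the Gamma process.

The relevant quantity is the size of the reproducing kernel at a fixed point, rather than the dimension $K+1$. For a single estimate this principle is familiar: the condition $\sqrt K/N\to0$ appears in the pointwise theory of Hermite series density estimates [8]. Logarithmic kernel growth is likewise known for the weight $e^{-|x|}$ [5]. The difficulty here is the backward induction. An estimated continuation value can have high spikes and grows rapidly in the tails, and it enters the next regression uncapped. We control it by splitting the error into a local part, measured in a weighted $L^p$ norm with $p$ close to $1$, and a polynomially small remainder, measured in a norm of type $L^1+L^2$.

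Section 2 describes the algorithm, and Section 3 collects what we need about Lévy–Meixner systems. Section 4 states the convergence theorem and reduces it to kernel bounds, which are proved in Section 5. Section 6 shows that the growth conditions cannot be relaxed.

## 2. Unbounded state space and a fixed option

Let $S_t$ be a Markov process with $S_0=0$, and let the interest rate be zero. The option pays $h_n(S_{t_n})\ge0$ if exercised at $t_n$, where $0=t_0<\dots<t_m$ and $m\ge2$. Write $\mu_n$ for the law of $S_{t_n}$, and put $P_nf(x)=\mathbf E[f(S_{t_{n+1}})\mid S_{t_n}=x]$. The price $V_0$ is determined by
$$V_m=h_m,\qquad C_n=P_nV_{n+1},\qquad V_n=\max\{h_n,C_n\}.$$

Let $p_{nk}$ be the orthonormal polynomials of $\mu_n$, with positive leading coefficients. The orthogonal projection $\Pi_n$ of $L^2(\mu_n)$ onto the polynomials of degree at most $K$ has the kernel
$$R_n(x,y)=\sum_{k=0}^Kp_{nk}(x)p_{nk}(y).$$

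The algorithm starts from $\hat V_m=h_m$. For each $n=m-1,\dots,0$ it draws a fresh batch of $N$ independent copies $(X_i,Y_i)$ of $(S_{t_n},S_{t_{n+1}})$. It then sets $\hat V_n=\max\{h_n,\hat C_n\}$, where
$$\hat C_n(x)=\frac1N\sum_{i=1}^N\hat V_{n+1}(Y_i)R_n(x,X_i)\quad(n\ge1),\qquad \hat C_0=\frac1N\sum_{i=1}^N\hat V_1(Y_i).\tag{2.1}$$
For any basis $\psi_n$ of these polynomials, with Gram matrix $\Psi_n$, we have $R_n(x,y)=\psi_n(x)^{\mathrm T}\Psi_n^{-1}\psi_n(y)$. Hence (2.1) is the variant of [7] and [6, Section 3], with fresh paths at every date including $t_0$. As in [15], it regresses estimated values rather than realized cash flows.

Table 1 summarizes our results. Its third column is quoted as published and is not used below.

**Table 1.** *Admissible degrees for $N$ paths*

| Process | Polynomials | Worst-case rate reported in [6, 7] | Fixed option (Theorems 1 and 7) |
|---|---|---|---|
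| Brownian motion | Hermite | $\log N$ | $K=o(N^2)$ |
| Gamma | Laguerre | $\log N/\log\log N$ | $K=o(N^2)$ |
| Meixner | Meixner–Pollaczek | $\log N/\log\log N$ | $K=e^{o(N)}$ |
| Poisson | Charlier | $\log N/\log\log N$ | no restriction |
| Pascal | Meixner | $\log N/\log\log N$ | no restriction |

The last two columns do not conflict, because the price can converge while the coefficients diverge in mean square. For instance, if $m=2$ and $h_2=1$, the mean square error of the orthonormal coefficients is exactly $K/N$.

## 3. Lévy–Meixner systems

Table 2 lists the five processes. Here $0<\zeta<\pi$, $0<q<1$, and $(t)_k$ is the rising factorial. The last column defines the quantity $\rho=\rho_K$ that governs convergence.

**Table 2.** *The five systems*

| Process | Density or mass function of $S_t$ | $\sigma_k(t)$ | $\rho_K$ |
|---|---|---|---|
| Brownian motion | $(2\pi t)^{-1/2}e^{-x^2/(2t)}$ | $t^k$ | $\sqrt K$ |
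| Gamma | $x^{t-1}e^{-x}/\Gamma(t)$ | $(t)_k$ | $\sqrt K$ |
| Meixner | $\frac{(2\sin\zeta)^{2t}}{2\pi\Gamma(2t)}e^{(2\zeta-\pi)x}\lvert\Gamma(t+ix)\rvert^2$ | $(2t)_k$ | $\log K$ |
| Poisson | $e^{-t}t^x/x!$ | $t^k$ | $1$ |
| Pascal | $(1-q)^t(t)_xq^x/x!$ | $(t)_k$ | $1$ |

We write $A\lesssim B$ if $A\le cB$ for large $K$ and $N$, and $A\asymp B$ if also $B\lesssim A$. The positive constants $c$ and $\gamma$ may change from line to line. They may depend on the model, the contract and any fixed exponents, but not on $K$ or $N$. The norm of $L^2(\mu_n)$ is denoted by $\|\cdot\|_{n,2}$.

Let $Q_k(\cdot,t)$ be the monic orthogonal polynomials of the law of $S_t$. By [11, 12], each $Q_k(S_t,t)$ is a martingale, and $\mathbf E[Q_k(S_t,t)^2]$ equals $\sigma_k(t)$ times a factor independent of $t$. Therefore
$$P_np_{n+1,k}=\bigl(\sigma_k(t_n)/\sigma_k(t_{n+1})\bigr)^{1/2}p_{nk}.$$
These multipliers decay at least like a power of $k$. All five laws have exponential moments, so the polynomials are complete. Hence there is $\gamma_0\in(0,\frac12]$ such that
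$$\|(I-\Pi_n)P_nf\|_{n,2}\lesssim K^{-\gamma_0}\|f\|_{n+1,2},\qquad 1\le n<m.\tag{3.1}$$

## 4. The multi-period problem: Convergence

### 4.1. Main result and preliminary steps

**Theorem 1.** *Let $S_t$ be one of the processes in Table 2. Suppose that $h_n\in L^r(\mu_n)$, $1\le n\le m$, for some $r>2$. If $K,N\to\infty$ and $\rho_K/N\to0$, then $\hat V_0\to V_0$ in probability. More precisely, for some $\gamma>0$,*
$$\hat V_0-V_0=O_{\mathbf P}\bigl((1/K+\rho_K/N)^\gamma\bigr).\tag{4.1}$$

In particular, the choice $K=N$ gives a polynomial rate in all five models. The theorem covers the Black–Scholes and geometric Meixner models with polynomials in the log-price, the basis proposed for the latter in [6]. Puts are always admissible there, and calls are admissible if the asset has a moment of order greater than two.

Put
$$M=\min\{K,N\},\qquad L=\log M,\qquad d_n=\hat V_n-V_n .$$
Then $d_m=0$ and $|d_n|\le|\hat C_n-C_n|$. The function $d_{n+1}$ is independent of the batch drawn at date $n$. By Jensen's inequality, $V_n$ and $C_n$ belong to $L^r(\mu_n)$.

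It suffices to prove the bound (4.1) for $\int_G|d_1|\,d\mu_1$, where $G$ is some deterministic set with $N\mu_1(G^c)\to0$. Indeed, with probability tending to one the points $Y_i$ of the last batch all lie in $G$. Markov's inequality then controls the average of $d_1(Y_i)$, and the average of $V_1(Y_i)$ is $C_0+O_{\mathbf P}(N^{-1/2})$.

When discussing a single step we drop the index $n$ from $P,\Pi,R$ and $\mu$, and write $(X,Y)=(S_{t_n},S_{t_{n+1}})$. For a set $G$ of states, define
$$\hat P^Gf=\frac1N\sum_{i=1}^N\mathbf 1_G(X_i)f(Y_i)R(\cdot,X_i).$$
Its mean is $\Pi(\mathbf 1_GPf)$. Since $\|R(\cdot,y)\|_{n,2}^2=R(y,y)$, we have
$$\mathbf E\|\hat P^Gf-\Pi(\mathbf 1_GPf)\|_{n,2}^2\le N^{-1}\mathbf E[f(Y)^2R(X,X)\mathbf 1_G(X)].\tag{4.2}$$

### 4.2. Moderate degrees

Second moments suffice as long as no simulated point makes $R(x,x)$ much larger than $N$.

**Assumption A** (Moderate degree). For $1\le n<m$,
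$$N\mu_n\{x:R_n(x,x)>L^2N\}\to0\qquad\text{and}\qquad\int R_n(x,x)^{1/2}\mu_n(dx)\lesssim N^{1/4}.$$

**Proposition 2.** *Under the hypotheses of Theorem 1 and Assumption A, the estimate (4.1) holds.*

*Proof.* We show by backward induction that $\|d_n\|_{n,2}=O_{\mathbf P}(M^{-\gamma})$. Let $G=\{x:R(x,x)\le L^2N\}$. With probability tending to one all $X_i$ lie in $G$, and then
$$\hat C_n-C_n=\hat P^Gd_{n+1}+(\hat P^GV_{n+1}-C_n).$$
By (4.2), given $d_{n+1}$, the first term has mean square norm at most $(1+L^2)\|d_{n+1}\|_{n+1,2}^2$.

By (3.1) and Hölder's inequality, the mean of the second term has norm at most
$$\|(I-\Pi)C_n\|_{n,2}+\|\mathbf 1_{G^c}C_n\|_{n,2}\lesssim K^{-\gamma_0}+N^{1/r-1/2}.$$
To bound its variance, put $s=r/(r-2)$. On $G$ we have $(R(x,x)/N)^s\le L^{2s-1}(R(x,x)/N)^{1/2}$. So Hölder's inequality bounds the right-hand side of (4.2), for $f=V_{n+1}$, by $cL^2N^{-1/(4s)}$. Powers of $L$ are absorbed by decreasing $\gamma$. ∎

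### 4.3. High degrees

Assumption A fails for large $K$ in the three continuous models. For these we allow an increasing change of the state variable at each date. Such a change affects neither the algorithm nor (3.1) and (4.2).

**Assumption B** (Regular densities). For $1\le n\le m$, the law $\mu_n$ has a bounded positive density $w_n$ on an interval, and
$$\sup_{\delta>0}\operatorname{Leb}\{\delta\le w_n\le2\delta\}<\infty.\tag{4.3}$$
Moreover, for $1\le n<m$, each $a\in(0,\frac12]$ and all $f\ge0$,
$$\int (P_nf)\,w_n^a\,dx\lesssim\int f\,w_{n+1}^a\,dx.\tag{4.4}$$

Summing (4.3) over dyadic levels shows that every positive power of $w_n$ is integrable and that $\mu_n\{w_n<\delta\}\lesssim\delta$. Put
$$D_n=\{w_n\ge1/(LN)\},\qquad\kappa_n(x,y)=R_n(x,y)\sqrt{w_n(x)w_n(y)}.$$
Then $N\mu_n(D_n^c)\lesssim1/L\to0$. The sets $D_n$ serve only the analysis; the algorithm discards nothing.

**Assumption C** (Kernel decay). For $1\le n<m$ and $x,y\in D_n$,
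$$|\kappa_n(x,y)|\lesssim L^c\min\{\rho,|x-y|^{-1}\}.\tag{4.5}$$
Moreover, there is $\beta_*>0$ such that, for $1<p<2$, $0<\beta<\beta_*$ and $y\in D_n$,
$$\int_{D_n\cap[y-1,y+1]}|\kappa_n(x,y)|^pw_n(x)^{-\beta}\,dx\lesssim\rho^{p-1}w_n(y)^{-2\beta}.\tag{4.6}$$

**Proposition 3.** *Under the hypotheses of Theorem 1 and Assumptions B and C, the estimate (4.1) holds.*

The proof needs several norms. Let
$$p=1+\eta,\qquad\beta_n=3^n\eta,\qquad a_n=p/2-\beta_n,$$
where $\eta\in(0,1)$ is so small that $\beta_m<\beta_*$ and $a_m>p/r$. Then
$$a_m<\dots<a_1<\tfrac12\qquad\text{and}\qquad a_{n+1}\le1-p/2-2\beta_n.\tag{4.7}$$
Define
$$\|f\|_{n,1}=\int|f|w_n^{1/2}dx,\qquad\|f\|_{n,p}=\Bigl(\int|f|^pw_n^{a_n}dx\Bigr)^{1/p},$$
$$\|f\|_{n,+}=\inf\{\|f_1\|_{n,1}+\|f_2\|_{n,2}:f=f_1+f_2\}.$$
These norms are monotone in $|f|$, and each dominates a constant multiple of the norm of $L^1(\mu_n)$. Since $a_n>p/r$, Hölder's inequality gives $\|V_n\|_{n,p}<\infty$.

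Fix $n$, drop it from $D,w$ and $\kappa$, and put $Tf=\mathbf 1_D\hat P^Df$. For $y\in D$, write $\mathbf 1_DR(\cdot,y)=A_y+B_y$, where $A_y$ is the restriction to $[y-1,y+1]$. Eventually $\rho\le M$, so $\log\rho\le L$, and (4.5) yields
$$\|A_y\|_{n,1}+\|B_y\|_{n,2}\lesssim L^cw(y)^{-1/2}.\tag{4.8}$$

The first lemma shows that polynomially small errors remain polynomially small.

**Lemma 4.** *For deterministic $f$, we have $\mathbf E\|Tf\|_{n,+}\lesssim L^c\|f\|_{n+1,+}$.*

*Proof.* For $G\subset D$, the triangle inequality and (4.8) give
$$\mathbf E\|\mathbf 1_D\hat P^Gf\|_{n,+}\lesssim L^c\,\mathbf E[|f(Y)|w(X)^{-1/2}\mathbf 1_G(X)].\tag{4.9}$$
With $G=D$, the right-hand side is $\lesssim L^c\|f\|_{n+1,1}$ by (4.4). It remains to prove the same bound with $\|f\|_{n+1,2}$.

Let $G=\{x\in D:R(x,x)>N\}$. On $G$ we have $1/(LN)\le w\lesssim L^c\rho/N$, so (4.3) implies $\operatorname{Leb}(G)\lesssim L$. By the Cauchy–Schwarz inequality, the expectation on the right of (4.9) is at most $\operatorname{Leb}(G)^{1/2}\|f\|_{n+1,2}$. For the remaining points, (4.2) gives $\mathbf E\|\hat P^{D\setminus G}f\|_{n,2}^2\le2\|f\|_{n+1,2}^2$. ∎

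Since $\rho/N$ may tend to zero arbitrarily slowly, the main part of the error cannot afford the factor $L^c$. The second lemma avoids it.

**Lemma 5.** *Let $f$ be deterministic with $\|f\|_{n+1,p}\le1$. Then $\|Pf\|_{n,p}\lesssim1$, and $Tf-\mathbf 1_DPf=U+U'$, where $U$ and $U'$ are linear in $f$ and*
$$\mathbf E\|U\|_{n,p}\lesssim(\rho/N)^{\eta/p},\qquad\mathbf E\|U'\|_{n,+}\lesssim M^{-\gamma}.$$

*Proof.* By (4.4) and the boundedness of $w$,
$$\int(P|f|^p)\,w^a\,dx\lesssim1\qquad\text{for each }a\ge a_{n+1}.\tag{4.10}$$
Together with Jensen's inequality, this proves the first claim.

Let $U$ be the average of the random functions $\mathbf 1_D(X_i)f(Y_i)A_{X_i}$, minus its mean. Define $U''$ in the same way with $B$ in place of $A$. Then
$$U'=U''+(\mathbf E\,Tf-\mathbf 1_DPf).$$
Independent centered random elements $\xi_i$ of an $L^p$ space or of a Hilbert space satisfy $\mathbf E\|\sum\xi_i\|^p\lesssim\sum\mathbf E\|\xi_i\|^p$. In $L^p$ this is the von Bahr–Esseen inequality [16], applied pointwise. In a Hilbert space it follows from symmetrization and Jensen's inequality.

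By (4.6), $\|A_y\|_{n,p}^p\lesssim\rho^\eta w(y)^{-p/2-2\beta_n}$. Using (4.7) and (4.10), we obtain
$$\mathbf E\|U\|_{n,p}^p\lesssim(\rho/N)^\eta\int(P|f|^p)\,w^{1-p/2-2\beta_n}dx\lesssim(\rho/N)^\eta.$$
In the same way, (4.8) gives
$$\mathbf E\|U''\|_{n,2}^p\lesssim L^cN^{-\eta}\int(P|f|^p)\,w^{1-p/2}dx\lesssim L^cN^{-\eta}.$$

To bound $\mathbf E\,Tf-\mathbf 1_DPf$, put $H=M^{\gamma_0/2}$ and split $f=f_1+f_2$, with $f_2=f\mathbf 1_{\{|f|\le H\}}$. Since $a_{n+1}<\frac12$, we have $\|f_1\|_{n+1,1}\lesssim H^{-\eta}$. By Lemma 4 and (4.4), the contribution of $f_1$ is $\lesssim L^cH^{-\eta}$ in the norm $\|\cdot\|_{n,+}$. By (3.1), the contribution of $f_2$ is at most
$$\|(I-\Pi)Pf_2\|_{n,2}+\|\mathbf 1_{D^c}Pf_2\|_{n,2}\lesssim H(K^{-\gamma_0}+N^{-1/2})\lesssim M^{-\gamma_0/2}.\qquad∎$$

*Proof of Proposition 3.* Call a random function at date $n$ *small* if, with probability tending to one, it equals $g+g'$, where $g$ and $g'$ depend only on the batches of dates $\ge n$ and
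$$\|g\|_{n,p}=O_{\mathbf P}((\rho/N)^\gamma),\qquad\|g'\|_{n,+}=O_{\mathbf P}(M^{-\gamma})$$
for some $\gamma>0$. We claim that $\mathbf 1_{D_n}d_n$ is small for $1\le n\le m$. This is trivial for $n=m$.

Suppose that $\mathbf 1_{D_{n+1}}d_{n+1}$ is small, with parts $g$ and $g'$. With probability tending to one, all $X_i$ lie in $D_n$ and all $Y_i$ lie in $D_{n+1}$, so that
$$\mathbf 1_{D_n}(\hat C_n-C_n)=Tg+Tg'+(TV_{n+1}-\mathbf 1_{D_n}PV_{n+1}).$$
Condition on the batches of dates $>n$. Lemma 5 and Markov's inequality show that the first and third terms are small. Lemma 4 does the same for the second. Multiplying both parts of the sum by $d_n/(\hat C_n-C_n)$, which has modulus at most one (with $0/0=0$), proves the claim for $n$.

For $n=1$, the claim gives the required bound on $\int_{D_1}|d_1|\,d\mu_1$. ∎

## 5. Kernel bounds

### 5.1. Statement and proof of Theorem 1

Call a pair $(K,N)$ *high* if $K>N$ in the Meixner case, or if $K>5\log N$ in the Brownian and Gamma cases. All other pairs, including all pairs in the discrete cases, are *moderate*. We fix a date, write $t=t_n$ and omit the index $n$. The state variable will be changed only in the Gamma case.

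**Lemma 6.** *Let $K,N\to\infty$.*

(a) *Along moderate pairs, Assumption A holds.*

(b) *In the three continuous cases Assumption B holds, and along high pairs*
$$|\kappa(x,y)|\lesssim\Theta(x)\Theta(y)\min\{\rho,|x-y|^{-1}\},\qquad x,y\in D.\tag{5.1}$$
*Here $\Theta(x)=(1+|x|)^{t+1/2}$ in the Meixner case and $\Theta=1$ otherwise. Assumption C also holds along high pairs.*

(c) *In the three continuous cases there is a constant $\omega>0$ such that, uniformly on compact subintervals of the open state space,*
$$(x-y)\kappa(x,y)=\pi^{-1}\sin(\omega\rho(x-y))+O(|x-y|+1/\rho).\tag{5.2}$$
*In the Gamma case, (5.2) refers to the state variable $\sqrt{S_t}$.*

Theorem 1 follows by applying Proposition 2 to the moderate pairs and Proposition 3 to the high pairs. Part (c) is needed only in Section 6.

In the proof of the lemma we write $\varphi_k=p_k\sqrt w$. The Christoffel–Darboux formula [14] reads
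$$(x-y)\kappa(x,y)=\lambda_{K+1}\bigl(\varphi_{K+1}(x)\varphi_K(y)-\varphi_K(x)\varphi_{K+1}(y)\bigr),\tag{5.3}$$
where $\lambda_k$ is the coefficient of $p_k$ in $xp_{k-1}$.

### 5.2. The Poisson and Pascal cases

Let $w$ be the mass function. From $R(x,x)=\sum_yR(x,y)^2w(y)$ we get $R(x,x)\le1/w(x)$. Since $\limsup_{x\to\infty}w(x+1)/w(x)<1$, we have $\mu\{w<\delta\}\lesssim\delta$ and $\sum_x\sqrt{w(x)}<\infty$. Assumption A follows, whatever the relation between $K$ and $N$.

### 5.3. The Meixner case

Put $\Lambda(x)=\exp((\frac\pi2-\zeta)x+\frac\pi2|x|)$. Stirling's formula gives
$$\sqrt{w(x)}\asymp(1+|x|)^{t-1/2}/\Lambda(x),\tag{5.4}$$
which implies (4.3). If $g$ is the density of $S_{t_{n+1}}-S_{t_n}$, then Jensen's inequality gives
$$w_n^a*g\le(w_n*g)^a=w_{n+1}^a.\tag{5.5}$$
This proves (4.4).

The Meixner–Pollaczek polynomials $F_k$ are given by [11]
$$F(z,x)=\sum_{k\ge0}F_k(x)z^k=(1-e^{i\zeta}z)^{-t+ix}(1-e^{-i\zeta}z)^{-t-ix}.$$
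Their squared norms are $(2t)_k/k!\asymp(k+1)^{2t-1}$. The orthonormal polynomials satisfy
$$xp_k=\lambda_{k+1}p_{k+1}-(k+t)(\cot\zeta)\,p_k+\lambda_kp_{k-1},\qquad\lambda_k=\frac{\sqrt{k(k+2t-1)}}{2\sin\zeta}.\tag{5.6}$$

We first show that
$$\sup_{x\in\mathbb R}\kappa(x,x)\lesssim\log K.\tag{5.7}$$
Let $f$ be a polynomial of degree at most $K$ with norm one in $L^2(\mu)$. Put $u(z)=cf(z)\Gamma(t+iz)e^{(\zeta-\pi/2)z}$, with $c$ chosen so that $|u|^2=|f|^2w$ on the real line. Let $d=\min\{t/2,1\}$. In the strip $|\operatorname{Im}z|\le d$, the function $u$ is analytic and decays exponentially.

For $y=\pm d$,
$$F(z,x+iy)=F(z,x)\Bigl(\frac{1-e^{-i\zeta}z}{1-e^{i\zeta}z}\Bigr)^y.$$
By Cauchy's estimate, the $j$th Taylor coefficient of the last factor is $O(j+1)$. Hence $f(\cdot+iy)$ has norm $\lesssim K^c$ in $L^2(\mu)$. Furthermore $|\Gamma(t-y+ix)|\lesssim(1+|x|)|\Gamma(t+ix)|$. By (5.6), multiplication by $x$ has norm $O(K)$ on polynomials of degree at most $K$. Thus $\|u(\cdot\pm id)\|_{L^2(dx)}\lesssim K^c$.

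The Fourier transform of $u$ therefore satisfies $\|\hat u\|_{L^2}\lesssim1$ and $\|e^{d|\xi|}\hat u\|_{L^2}\lesssim K^c$. For every $s>0$, the Cauchy–Schwarz inequality gives
$$\sup_{\mathbb R}|u|\lesssim\int|\hat u|\,d\xi\lesssim\sqrt s+K^ce^{-ds}.$$
Take for $s$ a large multiple of $\log K$. Since $\kappa(x,x)$ is the supremum of $|u(x)|^2$ over all such $f$, we obtain (5.7).

For moderate pairs $L=\log K$, so (5.7) says that $R(x,x)\lesssim L/w(x)$. The two quantities in Assumption A are then $O(1/L)$ and $O(\sqrt L)$. This proves (a).

For the off-diagonal bound, consider the bounded harmonic function $\arg(1-e^{i\zeta}z)-\arg(1-e^{-i\zeta}z)$ on the unit disc. Its boundary values are $\zeta$ and $\zeta-\pi$, so it lies between them. It follows that
$$|\partial_zF(z,x)|\lesssim(1+|x|)\Lambda(x)\operatorname{dist}(z,\{e^{\pm i\zeta}\})^{-t-1},\qquad|z|<1.$$
Cauchy's formula on the circle $|z|=k/(k+1)$ gives $k|F_k(x)|\lesssim(1+|x|)\Lambda(x)k^t$. By (5.4), this means that $|\varphi_k(x)|\lesssim\Theta(x)k^{-1/2}$. Now (5.1) follows from (5.3) and (5.7), since $\kappa(x,y)^2\le\kappa(x,x)\kappa(y,y)$.

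For high pairs $L=\log N$ and $D\subset[-cL,cL]$, which gives (4.5). If $|x-y|\le1$, then $w(x)\asymp w(y)$ and $\Theta(x)^p\Theta(y)^p\lesssim w(y)^{-\beta}$. Since $\int\min\{\rho,|v|^{-1}\}^pdv\lesssim\rho^{p-1}$, we obtain (4.6).

Finally, Darboux's method [14, Section 8.4], applied to the two singularities of $F(\cdot,x)$, gives
$$\varphi_k(x)=\sqrt{2/(\pi k)}\,\cos(k\zeta-x\log k+\vartheta(x))+O(k^{-3/2})$$
locally uniformly in $x$, with a smooth phase $\vartheta$. Inserting this into (5.3) proves (c) with $\omega=1$.

### 5.4. The Brownian case

Condition (4.3) is clear, and (5.5) applies again. Here $\lambda_k=\sqrt{tk}$. Mehler's formula gives $\sum_ks^k\varphi_k(x)^2\lesssim(1-s)^{-1/2}$ for $0<s<1$. With $s=1-1/K$, we get $\kappa(x,x)\lesssim\sqrt K$ for all $x$.

The Gaussian tail bound gives $\mu\{w<\delta\}\lesssim\delta/\sqrt{\log(1/\delta)}$ for small $\delta$. For moderate pairs it follows that
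$$N\mu\{R(x,x)>L^2N\}\lesssim\frac{\sqrt K}{L^2\sqrt{\log N}}\lesssim L^{-2}.$$
Together with $\int R(x,x)\,d\mu=K+1\lesssim\log N$, this proves (a).

For high pairs, $D\subset\{x^2\le tK\}$. The Hermite functions satisfy $|\varphi_k(x)|\lesssim k^{-1/4}$ for $x^2\le tk$ [1, 10], so (5.3) gives (5.1) and (4.5). Condition (4.6) follows because $w(y)^2\lesssim w(x)$ for $|x-y|\le1$.

Part (c), with $\omega=t^{-1/2}$, follows from (5.3) and the locally uniform expansion [14, Section 8.22]
$$\varphi_k(x)=\pi^{-1/2}(tk)^{-1/4}\bigl(\cos(x\sqrt{k/t}-k\pi/2)+O(k^{-1/2})\bigr).$$

### 5.5. The Gamma case

In this subsection $x$ and $y$ denote values of the original process. The new state variable is
$$z=\chi(x)=\begin{cases}x^\tau,&x\le1,\\ \sqrt x,&x\ge1,\end{cases}\qquad\tau=\min\{t,\tfrac12\}.$$
Its density satisfies $w(z)\asymp z^{(2t-1)^+}$ for $z\le1$ and $w(z)\asymp z^{2t-1}e^{-z^2}$ for $z\ge1$. So $w$ is bounded, and (4.3) holds.

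In the original variable, the measure $w_n^a\,dz$ has a density $v_n$ with
$$v_n(x)\asymp x^{\theta_n}\quad(x\le1),\qquad v_n(x)\asymp x^{a(t_n-1/2)-1/2}e^{-ax}\quad(x\ge1),$$
where $\theta_n=at_n+(1-a)\min\{t_n,\frac12\}-1>-1$. Let $\Delta=t_{n+1}-t_n$, and let $g_\Delta$ be the Gamma density with shape $\Delta$. For $y\le1$ we have $(v_n*g_\Delta)(y)\lesssim y^{\theta_n+\Delta}\le y^{\theta_{n+1}}$. For $y\ge1$ we have $(v_n*g_\Delta)(y)\lesssim v_n(y)\lesssim v_{n+1}(y)$, because $a<1$. This proves (4.4).

Let $\ell_k^\alpha(x)=(k!/\Gamma(k+\alpha+1))^{1/2}x^{\alpha/2}e^{-x/2}L_k^{(\alpha)}(x)$ be the Laguerre functions. For $\alpha>-1$, $k\ge1$ and $\nu=4k+2\alpha+2$, it is known [1, 10] that
$$|\ell_k^\alpha(x)|\lesssim\begin{cases}(\nu x)^{\alpha/2},&0<x\le1/\nu,\\(\nu x)^{-1/4},&1/\nu<x\le\nu/2,\\\nu^{-1/4}(\nu^{1/3}+|\nu-x|)^{-1/4},&\nu/2<x\le3\nu/2,\\e^{-\gamma x},&x>3\nu/2.\end{cases}\tag{5.8}$$
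Take $\alpha=t-1$ and put $\mathcal L(x,y)=\sum_{k\le K}\ell_k^\alpha(x)\ell_k^\alpha(y)$, so that $R(x,x)=\mathcal L(x,x)/g_t(x)$. Summing the squares of (5.8) gives
$$\mathcal L(x,x)\lesssim1+\sqrt{K/x}\;b(x)^2,\qquad b(x)=1+(Kx)^{\tau/2-1/4}.\tag{5.9}$$

Consider moderate pairs. For $x\le1$, the first two lines of (5.8) give $R(x,x)\lesssim K^c$. For $1\le x\le\frac12\log N$, (5.9) gives $R(x,x)\lesssim\sqrt N(\log N)^c$. For larger $x$, it gives $R(x,x)\lesssim1/g_t(x)$. Hence $N\mu\{R(x,x)>L^2N\}\lesssim L^{-2}$. Since $\int R(x,x)\,d\mu=K+1$, part (a) follows.

For high pairs, $D$ corresponds to a subset of $(0,K]$. The Christoffel–Darboux formula and the identity $(K+1)L_{K+1}^{(\alpha)}=(K+\alpha+1)L_K^{(\alpha)}-xL_K^{(\alpha+1)}$ yield
$$\mathcal L(x,y)=\sqrt{K+t}\;\frac{\sqrt x\,\ell_K^{\alpha+1}(x)\ell_K^\alpha(y)-\sqrt y\,\ell_K^\alpha(x)\ell_K^{\alpha+1}(y)}{x-y}.\tag{5.10}$$
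By (5.8), both $\ell_K^\alpha(x)$ and $\ell_K^{\alpha+1}(x)$ are $O((Kx)^{-1/4}b(x))$ on $(0,K]$. Combining this with (5.9), we obtain
$$|\mathcal L(x,y)|\lesssim(xy)^{-1/4}b(x)b(y)\min\{\sqrt K,|\sqrt x-\sqrt y|^{-1}\},\qquad x,y\le K.$$
Now $\kappa(\chi(x),\chi(y))=\mathcal L(x,y)/\sqrt{\chi'(x)\chi'(y)}$. For $x\le y\le K$ it follows that
$$|\kappa(\chi(x),\chi(y))|\lesssim(\min\{y,1\}+1/K)^{1/2-\tau}\min\{\sqrt K,(\sqrt y-\sqrt x)^{-1}\}.$$
The right-hand side is $O(\sqrt K)$, and we claim that it is also $O(1/(\chi(y)-\chi(x)))$. For $y\ge1/K$ this follows from
$$\chi(y)-\chi(x)\le\min\{y,1\}^{\tau-1/2}(\sqrt y-\sqrt x).$$
For $y<1/K$ it follows from $\chi(y)-\chi(x)\le K^{-\tau}$. This proves (5.1) and (4.5).

For a center $z_0\ge2$, condition (4.6) follows as in the Brownian case. For $z_0\le2$, take $\beta$ so small that $s=\beta(2t-1)^+<1$. Splitting the integral at $z_0/2$ gives
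$$\int_0^3\min\{\rho,|z-z_0|^{-1}\}^pz^{-s}\,dz\lesssim\rho^{p-1}z_0^{-s},$$
and (4.6) follows.

Finally, Fejér's formula [14, Section 8.22] states that
$$\ell_k^\alpha(x)=\pi^{-1/2}(kx)^{-1/4}\bigl(\cos(2\sqrt{kx}-\alpha\pi/2-\pi/4)+O(k^{-1/2})\bigr),$$
locally uniformly on $(0,\infty)$. Inserting it into (5.10) and passing to the variable $\sqrt x$ gives (c) with $\omega=2$. This completes the proofs of Lemma 6 and Theorem 1. ∎

## 6. The single-period problem: Divergence

When the growth condition of Theorem 1 is violated, no special payoff is needed to produce divergence. An ordinary put already does so.

**Theorem 7.** *Let $S_t$ be Brownian motion, the Gamma process or the Meixner process, and let $m=2$ and $h_0=0$. Suppose that $h_1$ and $h_2$ are bounded and that $h_2$ does not vanish $\mu_2$-almost everywhere. If $N\to\infty$ and $\rho_K/N\not\to0$, then there is $\delta>0$ such that*
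$$\limsup_{N\to\infty}\mathbf P[\hat V_0\ge V_0+\delta]>0.$$

Appending dates with zero payoff changes neither $V_0$ nor $\hat V_0$. So for every $m\ge2$, and $K,N\to\infty$, the condition $\rho_K=o(N)$ is necessary and sufficient for the prices of all options in Theorem 1 to converge.

*Proof.* Pass to a subsequence along which $\rho/N\to\lambda\in(0,\infty]$. Its pairs are eventually high, with $L=\log N$. It suffices to find $H$ and $\delta>0$ such that
$$\liminf\int\mathbf E\min\{\hat V_1(x),H\}\,\mu_1(dx)>V_0+2\delta.\tag{6.1}$$
Indeed, $\hat V_0$ dominates the average of $\min\{\hat V_1,H\}$ over the last batch. This average lies in $[0,H]$, so by (6.1) it eventually exceeds $V_0+\delta$ with probability at least $\delta/H$.

Drop the index $1$, and put $Z=h_2(S_{t_2})$. Translation of the increment density is Hölder continuous in $L^1$. Hence $C_1$ and $x\mapsto\mathbf P[Z\ge z_0\mid X=x]$ are locally Hölder continuous. Choose $z_0>0$ and a nondegenerate compact interval $I$ such that the latter function is bounded away from zero on a closed $\delta_0$-neighborhood of $I$ inside the open state space.

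In the Gamma case, move the break point of $\chi$ to the left of this neighborhood, rescaling the first piece to keep $\chi$ continuous. This is a bi-Lipschitz change of variable. So (5.1) persists on the same set of states $D$, and (5.2) holds near $I$.

Fix $x\in I$ and write
$$\hat C_1(x)=\sum_{i=1}^N\xi_i,\qquad\xi_i=\frac{Z_i\,\kappa(x,X_i)}{N\sqrt{w(x)w(X_i)}}.$$
Let $W=[x-b/N,x+b/N]$, where $b=1$ if $\lambda=\infty$ and $b=2\pi/(\omega\lambda)$ otherwise. All estimates below are uniform in $x\in I$.

*Points outside $W$.* By (5.1),
$$N\,\mathbf E[\xi_1^2;X_1\in D\setminus W]\lesssim\frac1N\int_{D\setminus W}\kappa(x,y)^2dy\lesssim\frac{N+L^c}N\lesssim1.$$
We also have
$$N\,\mathbf E[\xi_1;X_1\in D\setminus W]=w(x)^{-1/2}\int_{D\setminus W}\kappa(x,y)C_1(y)\sqrt{w(y)}\,dy=O(1).$$
To see this, note that the range $|y-x|>\delta_0$ contributes $O(1)$, since $\Theta\sqrt w$ is integrable. On the remaining range, Hölder continuity allows us to replace $C_1(y)\sqrt{w(y)}$ by its value at $x$, at a cost of $O(1)$. By (5.2), replacing $\kappa$ by $\sin(\omega\rho(x-y))/(\pi(x-y))$ costs $O(1+\rho^{-1}\log N)=O(1)$. The integrals of this last kernel over intervals are uniformly bounded.

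Now condition on the set of indices with $X_i\in W$ and on the corresponding pairs $(X_i,Z_i)$. The other pairs are then independent, with their law conditioned on $X_i\notin W$. We have $\mu(W)\asymp1/N$ and $N\mu(D^c)\to0$. So Chebyshev's inequality yields a constant $B$ such that, for large $N$, the event
$$\Bigl|\sum_{i:X_i\notin W}\xi_i\Bigr|\le B\tag{6.2}$$
has conditional probability at least $\frac12$.

*Points inside $W$.* Suppose that $U\subset W$ has Lebesgue measure at least $u/N$, and fix $j\ge1$. Consider the event that exactly $j$ of the $X_i$ fall into $W$, all of them in $U$ and with $Z_i\ge z_0$. For large $N$ its probability is at least
$$\binom Nj(cu/N)^j(1-\mu(W))^N\ge c_ju^j,\tag{6.3}$$
where $c_j>0$.

Suppose first that $\lambda=\infty$. For $0<u\le\frac12$, take
$$U=\{y:|y-x|\le2u/N,\ \sin(\omega\rho|x-y|)\ge\tfrac12\}.$$
Its measure is eventually at least $u/N$. By (5.2), a point $X_i\in U$ with $Z_i\ge z_0$ has $\xi_i\ge c/u$. From (6.2) and (6.3) with $j=1$, we get $\liminf\mathbf P[\hat C_1(x)>s]\ge c/s$ for all $s$ beyond some constant $s_0$. By Fatou's lemma, the left-hand side of (6.1) is at least $c\mu(I)\log(H/s_0)$. Thus (6.1) holds for large $H$.

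Suppose now that $\lambda<\infty$. Let $U_+$ and $U_-$ be the sets on which $\omega\rho|x-y|$ lies in $[\frac\pi4,\frac{3\pi}4]$ and $[\frac{5\pi}4,\frac{7\pi}4]$, respectively. They are eventually contained in $W$ and have measure $\asymp1/N$. A point $X_i\in U_\pm$ with $Z_i\ge z_0$ has $\pm\xi_i\ge c$. Taking $j$ large in (6.3), we find $\delta_1>0$ such that eventually
$$\mathbf P[\hat C_1(x)\ge\sup h_1+1]\ge\delta_1,\qquad\mathbf P[\hat C_1(x)\le-1]\ge\delta_1.$$
Since $\mathbf E\hat C_1=\Pi C_1$, we have at every state
$$\begin{aligned}\mathbf E\hat V_1&=\max\{h_1,\Pi C_1\}+\min\{\mathbf E(\hat C_1-h_1)^+,\mathbf E(h_1-\hat C_1)^+\}\\&\ge\max\{h_1,\Pi C_1\}+\delta_1\mathbf 1_I.\end{aligned}$$
Choose a compact interval $J\supset I$ in the open state space with $\int_{J^c}V_1\,d\mu<\delta_1\mu(I)/2$. As $\Pi C_1\to C_1$ in $L^2(\mu)$, it follows that
$$\liminf\int_J\mathbf E\hat V_1\,d\mu>V_0+\delta_1\mu(I)/2.$$
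On $J$ we have $\operatorname{Var}\hat C_1(x)\lesssim R(x,x)/N\lesssim\rho/N\lesssim1$. Hence $\int_J\mathbf E\hat V_1^2\,d\mu$ is bounded, and capping $\hat V_1$ at $H$ changes the last display by $O(1/H)$. This proves (6.1). ∎

## 7. Conclusion

Polynomial relations between $K$ and $N$ have previously been obtained by bounding the state space or the estimates, and logarithmic rates have been found without such bounds. Theorem 1 shows that, in the Lévy–Meixner models, unboundedness alone does not force a logarithmic degree. For a fixed option, the algorithm of [6, 7] converges in probability for far larger degrees than the condition $K^3/N\to0$ of [13] allows for the truncated algorithm. By Theorem 7, the exact limit is set by the local size $\rho_K$ of the reproducing kernel.

Our results concern one-dimensional models, exact Gram matrices and fresh paths, and we have not optimized the exponent $\gamma$ in (4.1). The logarithmic bound (5.7) reflects the exponential tails of the Meixner law on both sides. It would be interesting to know whether $\log K=o(N)$ is also the exact condition in other models with such tails, such as the normal inverse Gaussian and variance Gamma models, where the martingale argument for (3.1) is not available.
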